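# THE SOLUTION SETS OF N-STAGE CONTRACTING DYNAMIC PROGRAMS WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This article asks which metric spaces can occur as the solution set of the functional equation $Av=v$ of dynamic programming. Denardo [5] showed that the set is a single point in two situations. In the first, the policy operators $H_\delta$ are contractions with a common modulus. In the second, they are monotone, they have modulus $m$ or less, and their $N$th powers are contractions with a common modulus. He treated $m=1$ and remarked that any finite $m$ would serve. We keep this $N$-stage contraction assumption, discard monotonicity, and allow an arbitrary set of points. Monotonicity is lost, for instance, when returns are fitted by least squares.

For $m=1$ we show that a solution always exists, and that for $N\ge2$ the solution sets are, up to isometry, *exactly the nonempty bounded hyperconvex metric spaces*. Intervals, cubes of any dimension in the maximum metric, and bounded complete metric trees are among them. For $m>1$, $N\ge2$ and bounded immediate returns, the solution sets are *exactly the bounded complete metric spaces*, the empty one included. All these spaces are realized with two decisions per point, by models in which the composition of any two policy operators is a constant map.

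Uniqueness returns if the model is affine or smooth. With affine returns, whose coefficients may have either sign, there is exactly one solution for every finite $m$. Moreover, Denardo's error bound for a single policy then holds for $A$, with the same constant. With equicontinuously differentiable returns and $m=1$, there is again exactly one solution. Convex returns do not suffice.

The abstract theories of Bertsekas [3], Sargent and Stachurski [16], and Peng, Stachurski and Yang [12] weaken contraction much further than we do, but they rely on order to replace it. For finitely many points and decisions, unique solvability with affine returns follows from the theory of $P$-matrices [15], [18], and related error bounds appear in [4] and [19]. That theory uses determinants or alters a matrix one row at a time, and neither device is available here. Lim and Lee [8] treat finite fitted models under diagonal dominance or contraction in a common norm. Lins [9] gives tests for existence and uniqueness of fixed points of nonexpansive maps in finite-dimensional polyhedral norms. That bounded hyperconvex spaces have the fixed-point property, with hyperconvex fixed-point sets, is known from Baillon [2] and Sine [17]. We use these facts freely.

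Existence is proved in §3, and the solution sets are identified in §§4 and 5. Affine and smooth returns occupy §§6 and 7, and §8 has three examples. The Appendix states what is needed about hyperconvex spaces.

**2. The N-stage contraction assumption.** The notation follows [5]. Each point $x$ of a nonempty set $\Omega$ has a nonempty decision set $D_x$, and a *policy* $\delta$ selects a decision $\delta_x\in D_x$ at every point. The space $V$ of bounded real functions on $\Omega$ carries the norm $\|v\|=\sup_x|v(x)|$ and the metric $\rho(u,v)=\|u-v\|$. The same symbols are used for bounded functions on other sets, and a constant function is denoted by its value. A *return* $h$ assigns a real number to each triplet $(x,d,v)$ with $d\in D_x$ and $v\in V$. Put

$$(H_\delta v)(x)=h(x,\delta_x,v),\qquad (Av)(x)=\sup_{d\in D_x}h(x,d,v).$$

As in [5], $A$ and every $H_\delta$ are required to map $V$ into $V$. These data form a *model*, and a *solution* is a fixed point of $A$. The *modulus* of a map is its least Lipschitz constant. Fix $N\ge1$, $0\le c<1$ and $m\ge1$.

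N-STAGE CONTRACTION ASSUMPTION. *Every $H_\delta$ has modulus at most $m$, and every $H_\delta^N$ has modulus at most $c$.*

Under this assumption $A$ has modulus at most $m$, and $H_\delta$ has a unique fixed point $v_\delta$. Set

$$K=\frac{1+m+\cdots+m^{N-1}}{1-c}.$$

From $\rho(v,v_\delta)\le\rho(v,H_\delta^Nv)+c\rho(v,v_\delta)$ one obtains Denardo's bound

$$\rho(v,v_\delta)\le K\rho(H_\delta v,v)\qquad\text{for each } v\in V. \tag{1}$$

Consequently each solution is a uniform limit of return functions $v_\delta$. Without monotonicity it need not equal $\sup_\delta v_\delta$, even when $N=1$.

For $\epsilon\ge0$, write $F_\epsilon=\{v\in V:\rho(Av,v)\le\epsilon\}$. The solution set is $F_0$.

**3. Existence of solutions.** The main task in this section is to show that $F_\epsilon$ is bounded. We begin with a device from the theory of approximate fixed points; compare Sine [17].

LEMMA 1. *Let $G$ be an operator on $V$ of modulus at most $1$. Given a nonempty family of centers $w_i$ and radii $r_i$, suppose that $B=\{w:\rho(w,w_i)\le r_i\text{ for each }i\}$ is nonempty. If $\rho(Gw,w_i)\le r_i+\epsilon$ for each $i$ and each $w\in B$, then some $w\in B$ satisfies $\rho(Gw,w)\le\epsilon$.*

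*Proof.* With $l=\sup_i(w_i-r_i)$ and $u=\inf_i(w_i+r_i)$, the set $B$ is the box $\{w:l\le w\le u\}$. The hypothesis says that $l-\epsilon\le Gw\le u+\epsilon$ on $B$. The map $w\mapsto\min\{u,\max\{l,Gw\}\}$ therefore differs from $G$ by at most $\epsilon$ on $B$. It carries $B$ into itself with modulus at most $1$, so it has a fixed point by the theorem in the Appendix.

The next lemma compares two approximate solutions by passing gradually from a policy that suits one to a policy that suits the other.

LEMMA 2. *Suppose the $N$-stage contraction assumption holds with $m=1$. Let the policies $\gamma$ and $\gamma'$ differ at no more than $s$ points, where $s$ is finite, and let*

$$u-\epsilon\le H_\gamma u\le Au\le u+\epsilon,\qquad v-\epsilon\le H_{\gamma'}v\le Av\le v+\epsilon.$$

*Then $\rho(u,v)\le2(s+1)K\epsilon$.*

*Proof.* Let $L=\rho(u,v)$, which we may suppose positive. For $0\le r\le L$, put

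$$B_r=\{w:\rho(w,u)\le r,\ \rho(w,v)\le L-r\}.$$

This set contains $u+(r/L)(v-u)$. Let the policy $\delta(r)$ use $\gamma_x$ where $u(x)-r\ge v(x)-(L-r)$, and $\gamma'_x$ elsewhere. For $w\in B_r$ we have

$$\max\{u-r,\ v-(L-r)\}-\epsilon\ \le\ H_{\delta(r)}w\ \le\ Aw\ \le\ \min\{u+r,\ v+(L-r)\}+\epsilon.$$

The first inequality holds because $H_\gamma w\ge u-r-\epsilon$ and $H_{\gamma'}w\ge v-(L-r)-\epsilon$, and $\delta(r)$ selects the larger of these two bounds. The last holds because $A$ has modulus at most $1$.

Lemma 1 now provides $w\in B_r$ with $\rho(H_{\delta(r)}w,w)\le\epsilon$. By (1),

$$\rho(v_{\delta(r)},u)\le r+K\epsilon,\qquad \rho(v_{\delta(r)},v)\le L-r+K\epsilon.$$

If $r<r'$ and $\delta(r)=\delta(r')$, it follows that $L\le(r+K\epsilon)+(L-r'+K\epsilon)$, so $r'-r\le2K\epsilon$. As $r$ increases, at most $s$ decisions change, each at most once. Hence $\delta(r)$ is constant on an open interval of length $L/(s+1)$, and the lemma follows.

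THEOREM 1. *Suppose the $N$-stage contraction assumption holds with $m=1$. Then $F_\epsilon$ is nonempty, bounded and hyperconvex for each $\epsilon\ge0$. In particular, a solution exists.*

*Proof.* Let $S_k$ be the set of points $x$ at which $|h(x,d,0)|>k$ for some $d$. Were every $S_k$ infinite, we could choose distinct points $x_k\in S_k$, and then a policy $\delta$ with $H_\delta0$ unbounded. So there is an integer $k\ge\|A0\|$ for which $S_k$ has a finite number $s$ of elements.

Given $u\in F_\epsilon$, choose $\gamma$ with $H_\gamma u\ge Au-1$. Let $\gamma'$ agree with $\gamma$ off $S_k$ and satisfy $h(x,\gamma'_x,0)\ge(A0)(x)-1$ on $S_k$. Then $-k-1\le H_{\gamma'}0\le A0\le k$. Lemma 2, with $v=0$, gives

$$\|u\|\le2(s+1)K(k+1+\epsilon).$$

Thus $F_\epsilon$ is bounded.

Next take $w_i\in F_\epsilon$ and radii with $\rho(w_i,w_j)\le r_i+r_j$. The corresponding balls of $V$ have a nonempty intersection $B$. For $w\in B$,

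$$\rho(Aw,w_i)\le\rho(Aw,Aw_i)+\epsilon\le r_i+\epsilon.$$

By Lemma 1, $B$ meets $F_\epsilon$. Thus $F_\epsilon$ is hyperconvex.

Finally, for $\epsilon=\|A0\|$ the set $F_\epsilon$ contains $0$, and $A$ maps it into itself because $\rho(A^2v,Av)\le\rho(Av,v)$. The fixed-point theorem of the Appendix yields a solution, which belongs to every $F_\epsilon$.

Lemma 2 with $\epsilon\to0$ also shows that a model with $m=1$ and two different solutions must offer a choice at infinitely many points. We now construct such models.

**4. Models that forget in two stages.** A number $t\in[0,1]$ will be stored as the function $a\mapsto|t-a|$. A policy must commit itself to a sign for $t-a$ at each $a$. The following lemma gives a way of reading $t$ back which, applied to the output of a policy, sees only the signs.

Let $J$ be the set of rationals in $[0,1]$. For $S\subset J$ and $t\in[0,1]$, define $u_{S,t}$ on $J$ by

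$$u_{S,t}(a)=\begin{cases}t-a,&a\in S,\\ a-t,&a\notin S.\end{cases}$$

Let $b(S)$ be the Lebesgue measure of the closure of $S$.

LEMMA 3. *There is a map $\varphi$ of modulus at most $1$, from the bounded functions on $J$ to $[0,1]$, such that $\varphi(u_{S,t})=b(S)$ for all $S$ and $t$. Its value at the function $a\mapsto|t-a|$ is $t$.*

*Proof.* Let $r=\rho(u_{S,t},u_{S',t'})$. If $a$ belongs to just one of $S$ and $S'$, then $|t+t'-2a|\le r$. Hence $S$ and $S'$ agree outside a closed interval of length $r$. The closure of either set lies in the union of that interval and the closure of the other. Therefore

$$|b(S)-b(S')|\le\rho(u_{S,t},u_{S',t'}). \tag{2}$$

Using McShane's formula [10], set

$$\varphi(u)=\min\Big\{1,\ \inf_{S,t}\,[\,b(S)+\rho(u,u_{S,t})\,]\Big\}.$$

This map has modulus at most $1$, and (2) gives $\varphi(u_{S,t})=b(S)$. For the last assertion take $S=\{a\in J:a\le t\}$.

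By a *cube* we mean a set $[0,1]^X$, with $X$ nonempty, under the metric $\rho$. Any Lipschitz map of a cube into itself can be concealed in a maximization operator.

THEOREM 2. *Let $T$ map the cube $Q=[0,1]^X$ into itself with modulus at most $m$. There exist a model on $\Omega=X\times J$, with two decisions per point and $|h|\le1$, and an isometry $W$ of $Q$ into $V$, such that:*

(a) *every $H_\delta$ has modulus at most $m$;*

(b) *$H_\gamma H_\delta$ is a constant map for every pair of policies $\gamma,\delta$;*

(c) *the range of $A$ lies in $W(Q)$, and $AW=WT$.*

*Hence the solution set is the image under $W$ of the set of fixed points of $T$.*

*Proof.* Define $C:V\to Q$ and $W:Q\to V$ by

$$(Cv)(i)=\varphi\big(v(i,\cdot)\big),\qquad (Wq)(i,a)=|q(i)-a|.$$

Both have modulus at most $1$, and $CW$ is the identity by Lemma 3. So $W$ is an isometry. Give each point the decisions $+1$ and $-1$, and let

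$$h\big((i,a),d,v\big)=d\cdot\big[(TCv)(i)-a\big].$$

Part (a) is immediate.

Fix $\delta$ and $i$, and put $S=\{a:\delta_{(i,a)}=+1\}$. The function $(H_\delta v)(i,\cdot)$ is $u_{S,t}$ with $t=(TCv)(i)$. Hence $(CH_\delta v)(i)=b(S)$, whatever $v$ may be. Since $H_\gamma$ depends on its argument only through $C$, part (b) follows.

Maximizing over $d$ gives $A=WTC$. This proves (c), and (c) implies the final statement.

Denardo [5, §5] also considers a stronger assumption, in which every composition of $N$ policy operators has modulus at most $c$. Together with monotonicity it makes $A^N$ a contraction. The models of Theorem 2 satisfy this stronger assumption with $N=2$ and $c=0$. Yet if $X$ has one element and $T$ is the identity, their solutions form an interval.

**5. The solution sets.** The question of §1 can now be answered.

THEOREM 3. *Fix $N\ge2$, $0\le c<1$ and $m\ge1$, and consider the models that satisfy the $N$-stage contraction assumption with these constants.*

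(a) *Let $m=1$. A metric space is isometric to the solution set of such a model if and only if it is nonempty, bounded and hyperconvex.*

(b) *Let $m>1$. A metric space, possibly empty, is isometric to the solution set of such a model with $\sup_{x,d}|h(x,d,0)|<\infty$ if and only if it is bounded and complete.*

*In both cases two decisions per point suffice, and $\Omega$ may be taken countable if the space is separable.*

*Proof.* Necessity in (a) is Theorem 1. In (b), the solution set is closed because $A$ is continuous. It is bounded because it lies in the closure of the set of return functions, and (1) gives $\|v_\delta\|\le K\sup_{x,d}|h(x,d,0)|$.

For sufficiency, let $M$ be the given space. Replacing $h(x,d,v)$ by $Rh(x,d,v/R)$ multiplies the solution set by $R>0$ and leaves the moduli unchanged. So we may suppose that $M$ has diameter at most $1$. If $X$ is dense in $M$, recording the distances to the elements of $X$ embeds $M$ isometrically in $Q=[0,1]^X$. If $M$ is empty, take $Q=[0,1]$. By Theorem 2 it is enough to find a map of a cube into itself, of modulus at most $m$, whose fixed points form a copy of $M$.

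In case (a), the retraction theorem of the Appendix supplies such a map of $Q$.

In case (b), $M$ is closed in $Q$. Put $\kappa=\min\{1,m-1\}$ and $e(q)=\kappa\,\mathrm{dist}(q,M)$, with $e(q)=1$ if $M$ is empty. On the cube of pairs $(q,t)$, where $q\in Q$ and $t=(t_1,t_2,\dots)$ is a sequence in $[0,1]$, define $T(q,t)=(q,t')$ by

$$t'_1=\max\{0,\ e(q)-\limsup_k t_k\},\qquad t'_{k+1}=\min\{e(q),\ mt_k\}.$$

(Feeding a limit back into a shift is borrowed from an example of Prus; see [6].) The modulus of $T$ is at most $\max\{1+\kappa,m\}=m$.

If $e(q)=0$, then $(q,t)$ is fixed exactly when $t=0$. Suppose instead that $e(q)>0$ and $(q,t)$ is fixed. If $t_1>0$, then $t_k=e(q)$ for large $k$, which forces $t_1=0$. If $t_1=0$, then every $t_k$ vanishes, which forces $t_1=e(q)$. Both cases are contradictory, so the fixed points form the set $M\times\{0\}$.

Thus the distinction between $m=1$ and $m>1$, which affects only a constant in Denardo's Theorem 4, here decides whether a solution must exist.

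**6. Affine returns.** Call the model *affine* if

$$h(x,d,v)=r(x,d)+p_{x,d}(v),$$

where each $p_{x,d}$ is a linear functional on $V$. It need be neither positive nor given by a countably additive measure. Let $P_\delta$ be the linear part of $H_\delta$, and let $I$ be the identity. Call an operator $G$ on $V$ *regular* if $I-G$ is a bijection of $V$ whose inverse has modulus at most $K$.

THEOREM 4. *Suppose an affine model satisfies the $N$-stage contraction assumption, with any $m\ge1$. Then $A$ has exactly one fixed point $v^*$, and*

$$\rho(v,v^*)\le K\rho(Av,v)\qquad\text{for each }v\in V. \tag{3}$$

*More generally, an operator $G$ on $V$ is regular whenever*

$$(Gu-Gv)(x)\le\sup_{d\in D_x}p_{x,d}(u-v)\qquad\text{for all }u,v,x. \tag{4}$$

The proof comes after Lemma 4. Two observations prepare for it. First, $\sum_{k\ge0}\|P_\delta^k\|\le K$, so $tP_\delta$ is regular for $0\le t\le1$. Second, we have the following step of the continuation method.

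(C) *If $G$ has modulus at most $m$, $tG$ is regular, and $0\le t'-t\le1/(2mK)$, then $I-t'G$ is a bijection whose inverse has modulus at most $2K$.*

Indeed, $v-t'Gv=g$ is equivalent to $v=(I-tG)^{-1}\big(g+(t'-t)Gv\big)$. The right side has modulus at most $\frac12$ in $v$ and at most $K$ in $g$.

To repeat (C) with steps of fixed length, one must reduce $2K$ to $K$ again. We do so with equations that maximize at some points and minimize at the rest. Rohn [13], [14] used such equations for finite interval systems.

LEMMA 4. *Under the hypothesis of Theorem 4, fix policies $\gamma$ and $\delta$. For $\lambda:\Omega\to[0,1]$, define $P^\lambda v=\lambda P_\gamma v+(1-\lambda)P_\delta v$, the products being pointwise. Then $tP^\lambda$ is regular for $0\le t\le1$.*

*Proof.* For $Y\subset\Omega$, let $G_Yv$ equal $\max\{P_\gamma v,P_\delta v\}$ on $Y$ and $\min\{P_\gamma v,P_\delta v\}$ off $Y$. All the operators $P^\lambda$ and $G_Y$ have modulus at most $m$. Call $t$ *good* if every $tP^\lambda$ and every $tG_Y$ is regular. Since $K\ge1$, zero is good. It suffices to show that if $t$ is good and $t\le t'\le\min\{1,\ t+1/(2mK)\}$, then $t'$ is good.

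By (C), every $I-t'P^\lambda$ and every $I-t'G_Y$ is a bijection with a Lipschitz inverse. Fix $\lambda$ and a point $x$, and consider the bounded linear functional

$$\nu(g)=\big[(I-t'P^\lambda)^{-1}g\big](x).$$

Let $\sigma$ be the supremum of $\nu(1_Z)$ over all indicator functions $1_Z$. Any $\phi:\Omega\to[0,1]$ is the uniform limit of the averages $n^{-1}\sum_{k=1}^n1_{\{\phi\ge k/n\}}$, so $\nu(\phi)\le\sigma$. Given $\eta>0$, choose $Y$ with $\nu(1_Y)\ge\sigma-\eta$.

Let $\|g\|\le1$, and let $z$ solve $z-t'G_Yz=g$. There is a policy $\xi$, using $\gamma_y$ or $\delta_y$ at each point $y$, such that $G_Yz=P_\xi z$. Since $t'P_\xi$ is regular, $\|z\|\le K$. The function

$$w=t'(G_Yz-P^\lambda z)$$

is nonnegative on $Y$ and nonpositive off $Y$, and $\|w\|\le2mK$. Hence $1_Y-w/(2mK)$ takes its values in $[0,1]$, and therefore $\nu(w)\ge-2mK\eta$. But $(I-t'P^\lambda)z=g+w$, so

$$\nu(g)=z(x)-\nu(w)\le K+2mK\eta.$$

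Since $\eta$, $g$ and $x$ are arbitrary, $t'P^\lambda$ is regular.

Finally, let $u,v\in V$ and $Y\subset\Omega$. At each point, $G_Yu-G_Yv$ lies between $P_\gamma(u-v)$ and $P_\delta(u-v)$. So it equals $P^\lambda(u-v)$ for some $\lambda$, and

$$\|u-v\|\le K\|(I-t'P^\lambda)(u-v)\|=K\|(u-t'G_Yu)-(v-t'G_Yv)\|.$$

Thus $t'G_Y$ is regular too.

*Proof of Theorem 4.* Let $G$ satisfy (4), and put $z=u-v$. Interchanging $u$ and $v$ shows that $(Gu-Gv)(x)\ge\inf_dp_{x,d}(z)$. In particular, $G$ has modulus at most $m$. Given $\eta>0$, choose policies such that

$$P_\gamma z-\eta\le Gu-Gv\le P_\delta z+\eta.$$

Then $\|Gu-Gv-P^\lambda z\|\le\eta$ for some $\lambda$. Applying Lemma 4 and letting $\eta\to0$ gives

$$\|u-v\|\le K\|(u-tGu)-(v-tGv)\|,\qquad 0\le t\le1.$$

So $tG$ is regular whenever $I-tG$ is onto. Starting from $t=0$, finitely many applications of (C) show that $G$ is regular. The operator $A$ satisfies (4), and its regularity gives both $v^*$ and (3).

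The constant in (3) cannot be lowered. Take points $1,\dots,N$ and a single policy, with $r=1$, $(Pv)(i)=mv(i+1)$ for $i<N$, and $(Pv)(N)=cm^{1-N}v(1)$. Then $P^N=cI$, $\rho(A0,0)=1$ and $v^*(1)=K$.

Condition (4) covers stochastic games as well. It holds if $D_x$ indexes the entries of a finite matrix and $(Gv)(x)$ is the value of the game with entries $h(x,d,v)$.

When $m=1$, inequality (3) leads to a method of approximation whose rate does not depend on $\Omega$. It uses Halpern's anchoring [7], restarted in the manner of [11].

COROLLARY 1. *Suppose the hypothesis of Theorem 4 holds with $m=1$. Given $v_0$, let $Bv=\kappa v_0+(1-\kappa)Av$, where $\kappa=1/(8K)$. Then $\rho(B^nv_0,v^*)\le\frac12\rho(v_0,v^*)$ for $n\ge13K$.*

*Proof.* Put $R=\rho(v_0,v^*)$. The contraction $B$ preserves the closed ball of radius $R$ about $v^*$, so its fixed point $u$ lies there. Since $Au-u=\kappa(Au-v_0)$, inequality (3) gives $\rho(u,v^*)\le2\kappa KR=R/4$. Also $\rho(B^nv_0,u)\le e^{-13/8}(5R/4)\le R/4$.

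**7. A smoothness assumption.** Theorems 1 and 4 together settle the smooth case when $m=1$.

SMOOTHNESS ASSUMPTION. *Each $h(x,d,\cdot)$ has a Fréchet derivative $h'(x,d,v)$ at every $v$. For each $w\in V$, the quantity*

$$\omega_w(\theta)=\sup\{\|h'(x,d,v)-h'(x,d,w)\|:\ x\in\Omega,\ d\in D_x,\ \rho(v,w)\le\theta\}$$

*tends to zero with $\theta$.*

THEOREM 5. *Suppose the smoothness and $N$-stage contraction assumptions hold. Then every solution $w$ is isolated; in fact, $\rho(v,w)\le4K\rho(Av,v)$ for all $v$ near $w$. If $m=1$, there is exactly one solution.*

*Proof.* For any $v$ and $w$, with $\theta=\rho(v,w)$, the mean value theorem gives

$$|h(x,d,v)-h(x,d,w)-h'(x,d,w)(v-w)|\le\theta\,\omega_w(\theta). \tag{5}$$

So each $H_\delta$ is Fréchet differentiable, with derivatives of norm at most $m$.

Let $w$ be a solution and $\eta>0$. Form an affine model with the nonempty decision sets $\tilde D_x=\{d:h(x,d,w)\ge w(x)-\eta\}$ and the return

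$$\tilde h(x,d,v)=h(x,d,w)+h'(x,d,w)(v-w).$$

Its maximization operator $\tilde A$ fixes $w$. A policy $\delta$ of this model has $\rho(H_\delta w,w)\le\eta$, and hence $\rho(H_\delta^kw,w)\le K\eta$ for $k<N$. The derivative of $H_\delta^N$ at $w$ is the product of the derivatives of $H_\delta$ at these $N$ points, and its norm is at most $c$. Replacing the factors one at a time by $H'_\delta(w)$ gives

$$\|H'_\delta(w)^N\|\le c+Nm^{N-1}\omega_w(K\eta).$$

Fix $\eta$ so that the right side is at most $(1+c)/2$. Theorem 4 then applies to the affine model, with $2K$ in place of $K$.

Now let $\theta=\rho(v,w)\le\eta/(3m)$. Then $Av\ge w-\eta/3$, while $h(x,d,v)\le w(x)-2\eta/3$ for $d\notin\tilde D_x$. Such decisions can be ignored in computing $Av$. By (5), $\rho(Av,\tilde Av)\le\theta\omega_w(\theta)$, and so

$$\theta\le2K\rho(\tilde Av,v)\le2K\rho(Av,v)+2K\theta\,\omega_w(\theta).$$

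The first assertion follows once $\omega_w(\theta)\le1/(4K)$.

If $m=1$, the solution set is nonempty and hyperconvex by Theorem 1. A hyperconvex space with an isolated point has no other point.

Whether smoothness gives existence or uniqueness when $m>1$ is not decided here.

**8. Examples.** The first two examples mark the limits of §§6 and 7, and the third applies Theorem 4.

*Example 1 (Convex returns).* Let $\Omega$ be the set $J$ of §4. Let $D_0=\{+\}$, $D_1=\{-\}$, and $D_a=\{+,-\}$ otherwise. Put

$$\psi_+(v)=\tfrac12\Big[v(0)+\sup_{a}\big(a-v(a)\big)\Big],\qquad \psi_-(v)=\tfrac12\Big[v(1)-1+\sup_{a}\big(-a-v(a)\big)\Big],$$

and $\psi=(\psi_+-\psi_-)/2$. These functionals have modulus at most $1$, and $\psi_\pm$ are convex. Define

$$h(a,+,v)=\psi_+(v)-a,\qquad h(a,-,v)=\psi_-(v)+a.$$

For $0\le t\le1$, the function $w_t(a)=|t-a|$ satisfies $\psi_\pm(w_t)=\pm t$. Hence every $w_t$ is a solution.

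To check the $N$-stage contraction assumption, fix $\delta$ and let $\alpha=\sup\{a:\delta_a=+\}$ and $\beta=\inf\{a:\delta_a=-\}$. Suppose $u(a)=y_+-a$ where $\delta_a=+$, and $u(a)=y_-+a$ elsewhere. With $y=(y_+-y_-)/2$, substitution gives

$$\psi_+(u)=\max\{\alpha,y\},\qquad\psi_-(u)=-\min\{\beta,y\}. \tag{6}$$

Thus $\psi(H_\delta v)=\chi(\psi(v))$, where

$$\chi(y)=\tfrac12\big[\max\{\alpha,y\}+\min\{\beta,y\}\big].$$

Since $J$ is dense, $\beta\le\alpha$, and $\chi$ has modulus $\frac12$. By (6), the numbers $\psi_\pm(H_\delta^2v)$ depend on $v$ with modulus at most $\frac12$, and so does $H_\delta^3v$. The assumption holds with $m=1$, $N=3$ and $c=\frac12$. Convexity therefore cannot replace smoothness in Theorem 5.

*Example 2 (A finite model).* Replace $J$ in Example 1 by $\{0,1/n,\dots,1\}$, and let

$$h(a,\pm,v)=\pm\big(\tau(v)-a\big),\qquad \tau(v)=\max\{0,\ \psi(v)-1/n\}.$$

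Formula (6) remains valid, and now $\beta\le\alpha+1/n$. So $\tau(H_\delta v)=g(\tau(v))$, where $g(y)=\max\{0,\chi(y)-1/n\}$.

If $\beta\le\alpha$, then $g$ has modulus at most $\frac12$. Otherwise $g$ has modulus at most $1$ on $[\alpha,\beta]$ and at most $\frac12$ on either side, and it maps $[\alpha,\beta]$ into $[0,\alpha]$. In both cases $g\circ g$ has modulus at most $\frac12$. Again the assumption holds with $m=1$, $N=3$ and $c=\frac12$.

Here $Aw_t=w_{\max\{0,t-1/n\}}$. Thus $w_0$ is a solution, while $\rho(w_1,w_0)=1$ and $\rho(Aw_1,w_1)=1/n$. For general returns, then, no bound like (3) holds with a constant depending only on $m$, $N$ and $c$. The example also shows that the factor $s+1$ in Lemma 2 has the correct order.

*Example 3 (Fitted returns).* Consider a Markov decision problem on a countable set $\Omega$, with bounded rewards, discount factor $\beta<1$, and return

$$\bar h(x,d,v)=\bar r(x,d)+\beta\sum_yP[y:x,d]\,v(y).$$

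Let $\bar f$ be its optimal return function, and put $\bar q=\bar h(\cdot,\cdot,\bar f)$. Let $\Pi$ be a bounded linear operator on the bounded functions of $(x,d)$, such as a least squares fit by finitely many bounded functions. The fitted return $h(\cdot,\cdot,v)=\Pi\bar h(\cdot,\cdot,v)$ is affine, but in general not monotone. One may take $m=\max\{1,\beta\|\Pi\|\}$.

Suppose that fitted evaluation is stable uniformly over deterministic policies, in the sense that $\|P_\delta^N\|\le c<1$ for every $\delta$. By Theorem 4, the fitted equation has a unique solution $v^*$. Since $\bar f=\sup_d\bar q(\cdot,d)$ and $A\bar f=\sup_d(\Pi\bar q)(\cdot,d)$, inequality (3) gives

$$\rho(v^*,\bar f)\le K\|\Pi\bar q-\bar q\|.$$

No common contracting norm is required, and nothing is assumed about randomized or nonstationary policies.

**Appendix.** A metric space is *hyperconvex* if every nonempty family of closed balls, with centers $w_i$ and radii $r_i$ satisfying $\rho(w_i,w_j)\le r_i+r_j$, has a common point. The space $V$ and each box $\{w\in V:l\le w\le u\}$, where $l,u\in V$ and $l\le u$, are hyperconvex, because compact intervals that meet in pairs have a common point. Taking two balls shows that if $v\ne w$ in a hyperconvex space, there is a point at each distance $\theta\in(0,\rho(v,w))$ from $w$. The following theorems are due to Aronszajn and Panitchpakdi [1] and to Baillon [2], respectively; see also [6].

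RETRACTION THEOREM. *If a nonempty subset $M$ of a metric space $Q$ is hyperconvex, some map of $Q$ onto $M$ has modulus at most $1$ and fixes each point of $M$.*

FIXED-POINT THEOREM. *A map of modulus at most $1$ from a nonempty bounded hyperconvex space into itself has a fixed point.*
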